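\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\norm}[1]{\|#1\|}
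\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Implicit dissipation of trajectory training]{Stability Without a Floquet Loss:\\ The Implicit Dissipation of Trajectory Training in SA-NODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The trajectory loss of a neural ODE vanishes as soon as the field is correct along the data, so its minimizers can be stable or unstable. We ask which minimizer gradient flow selects when a wide $\tanh$ SA-NODE with a periodic time encoding is fitted to one periodic orbit, starting from the zero field. For small state weights we prove that training converges and makes the orbit attracting. This holds in every dimension and for every analytic closed curve outside a hyperplane, whatever the stability of the system that produced it. The contraction rate is an explicit observability Gramian of the training residual. Velocity matching has the same minimizers and produces no such term. For weights of any size, we show that training on windows of length $h$ amounts, to first order, to velocity matching followed by a projected gradient step of length $3h/8$ on a weighted Floquet functional. On the Stuart--Landau cycle this step stabilizes the orbit at every amplitude, and it vanishes when the time input is removed. In both regimes the stability yields an all-time tracking bound for trained networks of finite width.
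\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem statement and motivation}
A model fitted to one period of an oscillation is usually meant to run for many, and then the stability of the learned orbit matters as much as the fit. Li and Matzakos \cite{LM} study this issue for the semi-autonomous neural ODE (SA-NODE) of \cite{LLLZ}, equipped with a periodic time encoding. With the period normalized to $2\pi$, the model is $\dot x=f_\Theta(x,t)$ in $\R^d$, where
\begin{equation}\label{eq:net}
 f_\Theta(x,t)=\sum_{i=1}^P W_i\circ\sigma\bigl(A_ix+C_i\chi(t)+B_i\bigr),
 \qquad \chi(t)=(\cos t,\sin t),\quad \sigma=\tanh .
\end{equation}
Here $W_i,B_i\in\R^d$, $A_i\in\R^{d\times d}$ and $C_i\in\R^{d\times2}$, and both $\sigma$ and the product $\circ$ act componentwise. We call $A_i$ the state weights and $C_i$ the clock weights.

The data are one $2\pi$-periodic curve $\gamma$, with $p:=\gamma(0)$. Divide the period into $N\ge1$ windows $I_j=[jh,(j+1)h)$, $h=2\pi/N$. For a field $g$, let $x_g$ solve $\dot x=g(x,t)$ on each window, starting from $x_g(jh)=\gamma(jh)$. The trajectory loss is
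\begin{equation}\label{eq:loss}
 \cL_N(g)=\frac{3}{2h^2}\int_0^{2\pi}|x_g(t)-\gamma(t)|^2\dd t .
\end{equation}
The prefactor only fixes the unit of training time. For $N=1$ this is the one-period loss of \cite{LM}. For $N>1$ one network is trained with data resets, as in multiple shooting \cite{BP}. As $N\to\infty$ the loss tends to the \emph{velocity-matching} loss $\cL_\infty(g)=\frac12\int_0^{2\pi}|g(\gamma(t),t)-\dot\gamma(t)|^2\dd t$.

All these losses have the same zeros, and vanishing loss says nothing about stability: the field $\dot\gamma(t)+A(t)(x-\gamma(t))$ has zero loss for every periodic matrix function $A$. Accordingly, the orbital guarantee \cite[Theorem~4.22]{LM} \emph{assumes} that the monodromy $M$ of the learned orbit has spectral radius $\rho(M)<1$. A Floquet loss is introduced there to promote this, although it controls only $\det M$. Yet all $30$ encoded models trained without the Floquet loss in \cite[\S5.4]{LM} were stable. This suggests the question we study.

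\begin{quote}
\emph{Does gradient flow on the trajectory loss select a stable minimizer by itself, and if so, what sets the rate of contraction?}
\end{quote}

\subsection{Main results}
We start from $W_i=0$. The entries of $A_i$, $C_i$, $B_i$ are independent centered Gaussians with standard deviations $\nu$, $\beta$, $1$, and all parameters are trained. The first three results concern the infinite-width limit.

\begin{itemize}
\item \emph{Training creates a contraction.} Let $\beta=1$, fix $N$, and let $\gamma$ be analytic and not contained in an affine hyperplane. For small $\nu$, gradient flow converges to a field of zero loss whose time-$2\pi$ map $S$ satisfies
\[
 DS(x)=I+\nu^2(\Omega_N-\kappa G_N)+o(\nu^2)
\]
uniformly on bounded sets. Here $\Omega_N$ is skew-symmetric, $\kappa>0$, and $G_N$ is an explicit positive definite matrix (Theorem~\ref{thm:main}). For velocity matching the term $\kappa G_N$ is absent.

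\item \emph{An implicit Floquet loss.} For any $\nu$ and short windows, the trained model is the velocity-matching model followed by one projected gradient step, of length $3h/8$, on
\[
 \int_0^{2\pi}\tr\bigl(Q(t)D_xg(\gamma(t),t)\bigr)\dd t,
\]
up to an error $o(h)$. The weight $Q\succeq0$ is explicit (Theorem~\ref{thm:short}). In particular $G_N$ is asymptotically proportional to $h$, so frequent resets during training weaken the contraction.

\item \emph{The role of the clock.} For a circle of radius $r$ and $m=\nu^2r^2$, short windows give
\[
 \log\det M=-c\,\frac{m\beta^2}{m+\beta^2}\,h+o(h),\qquad c=c(m+\beta^2)>0 .
\]
If $\beta>0$, the orbit is stable at every amplitude once $h$ is small. For the autonomous network, $\beta=0$, the first-order term vanishes (Theorem~\ref{thm:circle}).

\item \emph{From training to all times.} In both stable regimes, a network \eqref{eq:net} of large finite width, trained for a finite time on one period, tracks $\gamma$ for all $t\ge0$ with high probability (Corollary~\ref{cor:finite}).
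\end{itemize}

\subsection{Novelties}
For the long-time analysis of learned flows, the results derive from the training dynamics what \cite{LM} measures afterwards. This covers both hypotheses of the orbital guarantee, and also the contraction on a set containing the whole cycle that is assumed in \cite[Proposition~4.20]{LM}. The full spectrum is controlled, in any dimension. To our knowledge, this is the first proof that unregularized trajectory training of a neural ODE produces an attracting periodic orbit.

For the theory of implicit bias, the effect is not a preference for small norm. Such a preference is symmetric under time reversal and cannot favor stability (Remark~\ref{rem:reversal}). The gradient of \eqref{eq:loss} modifies the field along the current trajectory, which lies off the data, and these modifications accumulate in the Jacobian. Their sign comes from causality: the symmetric part of forward integration is positive semidefinite.

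\subsection{Related works}
Training through the solver goes back, for neural ODEs, to \cite{Chen}. Its stabilizing effect is well documented. List et al.\ \cite{List} separate experimentally the contributions of data shift and of long-range gradients. Park et al.\ \cite{Park} observe that unrolled losses carry Jacobian information. Janvier et al.\ \cite{JSM,JM} replace long rollouts by Jacobian and related regularizers, and connect these with unrolled gradients. Our question concerns the interpolating regime, in which every rollout length has the same minimizers and the data do not determine the Jacobian of the target.

The closest phenomenon is the associative memory of Radhakrishnan, Belkin and Uhler \cite{RBU}. They find experimentally that overparameterized maps store examples as attractors and sequences as stable cycles, and they analyze a single example under a structured initialization. Jiang and Pehlevan \cite{JP} treat autoencoders in the kernel limit. These are one-step regressions, whose continuous-time counterpart is velocity matching. Moreover the zero map is a contraction, whereas the zero field is neutral. Pacifico et al.\ \cite{Pac} report numerically that planted equilibria of a neural ODE become stable without a penalty. Matzakos \cite{Mat} bounds the Floquet exponents that saturated networks can express. The implicit regularizers of \cite{BD,Blanc} arise from step size and noise, and neither is present here.

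Several tools are borrowed. The wide limit is of the kind studied in \cite{JGH,COB}. The convergence proof is the tangential-cone argument for nonlinear Landweber iteration \cite{HNS,Tau}. Positivity of $G_N$ is proved by a Hautus-type eigenvector test. Lemma~\ref{lem:ext} uses the classical decomposition into ridge functions (see \cite{Mur}).

\subsection{Organization}
Section~\ref{sec:prelim} sets up the training flow and the identity on which the paper rests. Section~\ref{sec:small} treats small state weights, and Section~\ref{sec:short} short windows. Section~\ref{sec:concl} discusses limitations and open problems. Appendix~\ref{app} contains the proofs.

\section{Preliminaries: the training flow and its drift}\label{sec:prelim}

Throughout, $\gamma$ is smooth and nonconstant, and integrals in $t$ without limits run over $[0,2\pi]$. We write $|\cdot|$ for the Euclidean norm, $\norm{\cdot}$ for $L^2$ and operator norms, $A:B=\tr(A^\top B)$, and $\Sym A=\frac12(A+A^\top)$.

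\subsection{The wide limit}
Let $\xi=(a,c,b)\in\R^d\times\R^2\times\R$ be a standard Gaussian vector. Let $\cW$ be the Hilbert space of $\R^d$-valued functions $w(\xi)$ with $\E|w|^2<\infty$. Put
\[
 X(x,t)=\nu a\cdot x+\beta c\cdot\chi(t)+b,\qquad X_t=X(\gamma(t),t),\qquad
 g_w(x,t)=\E\bigl[w\,\sigma(X(x,t))\bigr].
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:bounds}
 |g_w|\le\norm w,\qquad \norm{D_xg_w}\le\nu\norm w,\qquad
 \norm{\partial_t^lD_x^kg_w}\le C_{k,l,\beta}\,\nu^k\norm w .
\end{equation}
Write $x_w=x_{g_w}$, $e_w=x_w-\gamma$, $A_w(t)=D_xg_w(x_w(t),t)$ and $\cL_N(w)=\cL_N(g_w)$. Let $V_w\phi$ be the solution of $\dot y=A_wy+\phi$ that restarts from $0$ on each window. Let $V$ be the same operator with $A_w=0$, so that
\begin{equation}\label{eq:V}
 (V\phi)(t)=\int_{jh}^t\phi,\qquad \bigl((V+V^*)\phi\bigr)(t)=\int_{I_j}\phi\qquad(t\in I_j).
\end{equation}
The derivative of $w\mapsto x_w$ in the direction $v$ is $x_w'[v]=V_w\,g_v(x_w(\cdot),\cdot)$. Hence
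\begin{equation}\label{eq:grad}
 \nabla\cL_N(w)=\int\lambda_w(t)\,\sigma\bigl(X(x_w(t),t)\bigr)\dd t,\qquad
 \lambda_w=\frac3{h^2}V_w^*e_w .
\end{equation}
By \eqref{eq:bounds} this gradient is bounded and Lipschitz on bounded sets. Since $\cL_N\ge0$, the training flow
\begin{equation}\label{eq:flow}
 \partial_\tau w_\tau=-\nabla\cL_N(w_\tau),\qquad w_0=0,
\end{equation}
exists for all $\tau\ge0$. We abbreviate $e_\tau=e_{w_\tau}$.

\begin{proposition}[wide limit]\label{prop:wide}
Initialize \eqref{eq:net} as in the introduction, and let $\partial_\tau\Theta=-P^{-1}\nabla_\Theta\cL_N(f_\Theta)$. For each $\tau$, as $P\to\infty$, we have $f_{\Theta(\tau)}\to g_{w_\tau}$ and $D_xf_{\Theta(\tau)}\to D_xg_{w_\tau}$ in probability, uniformly on compact sets.
\end{proposition}

The proof is in Appendix~\ref{app:wide}.

\subsection{Convergence of training}
Define the trace operator $(Tw)(t)=g_w(\gamma(t),t)$, with values in $L^2(0,2\pi)$. It acts componentwise, and we use the same letter for scalar $w$. Its adjoint is $T^*\phi=\int\phi(t)\sigma(X_t)\dd t$, and we put $K=TT^*$. For every $N$, the zero set of the loss is the affine space
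\[
 \cZ=\{w\in\cW: Tw=\dot\gamma\}.
\]
If $\cZ\neq\emptyset$, let $w^\dagger\perp\ker T$ be its element of least norm. The gradient flow of $\cL_\infty$ from $0$ is $(I-\ee^{-\tau T^*T})w^\dagger$, so velocity matching converges to $w^\dagger$.

\begin{remark}[least norm cannot favor stability]\label{rem:reversal}
The isometry $w\mapsto-w(a,(c_1,-c_2),b)$ replaces $g_w(x,t)$ by $-g_w(x,-t)$. It maps the least-norm fit of $\gamma(t)$ to that of $\gamma(-t)$, and it inverts the monodromy. Velocity matching therefore never gives $\rho(M)<1$ for both orientations of a curve.
\end{remark}

\begin{proposition}[convergence]\label{prop:conv}
Suppose that $\cZ$ contains an element of norm at most $R$ and that $\nu hR\le1/10$. Then $\norm{w_\tau}\le2R$, and $w_\tau$ converges in $\cW$ to some $w_\infty\in\cZ$. For all $\tau\ge0$ and all $z\in\cZ$ with $\norm z\le2R$,
\begin{equation}\label{eq:fejer}
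 \norm{w_\infty-z}^2+2\int_\tau^\infty\cL_N(w_s)\dd s\le\norm{w_\tau-z}^2 .
\end{equation}
\end{proposition}

\subsection{The drift identity}
The difference $w_\infty-w^\dagger$ lies in $\ker T$. It is determined by the history of the residual, through the matrix function
\begin{equation}\label{eq:D}
 \cD(t)=\frac3{h^2}\int_0^\infty(V^*e_\tau)(t)\,e_\tau(t)^\top\dd\tau .
\end{equation}

\begin{lemma}[drift and its sign]\label{lem:drift}
Under the hypotheses of Proposition~\ref{prop:conv}, every $v\in\ker T$ satisfies
\begin{equation}\label{eq:drift}
 \langle w_\infty,v\rangle=-\int D_xg_v(\gamma(t),t):\cD(t)\dd t+O(\nu^2h^2R^3\norm v),
\end{equation}
with an absolute implied constant. Moreover,
\begin{equation}\label{eq:sign}
 \Sym\int\cD\dd t=\frac3{2h^2}\int_0^\infty\sum_{j=0}^{N-1}
 \Bigl(\int_{I_j}e_\tau\Bigr)\Bigl(\int_{I_j}e_\tau\Bigr)^{\!\top}\dd\tau\ \succeq\ 0 .
\end{equation}
For $z$ as in \eqref{eq:fejer}, the contribution of $\tau\ge\tau_0$ to $\cD$ has $L^1$ norm at most $h\norm{w_{\tau_0}-z}^2$.
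\end{lemma}

Proposition~\ref{prop:conv} and Lemma~\ref{lem:drift} are proved in Appendix~\ref{app:conv}.

\section{Small state weights}\label{sec:small}

\subsection{Setting and assumptions}
In this section $N$ is fixed and $\nu\to0$. Rescaling $x$ and $w$ by $\nu$ turns the flow \eqref{eq:flow} for $(\nu,\gamma)$ into the flow for $(1,\nu\gamma)$. The limit thus also describes cycles of small amplitude under the unit Gaussian initialization.

\begin{assumption}\label{asm}
We have $\beta=1$, and $\gamma$ is real-analytic and not contained in an affine hyperplane of $\R^d$.
\end{assumption}

Every nonconstant periodic orbit of an analytic autonomous planar field qualifies, including the Stuart--Landau and van der Pol cycles used in \cite{LM}. No stability of the target is assumed.

We write $T_\nu,K_\nu,\cZ_\nu,\cD_\nu$ when the dependence on $\nu$ matters. At $\nu=0$ the network sees only the clock, through $X_t^0=c\cdot\chi(t)+b$. The operator $K_0$ is then a convolution with an even kernel, so $K_0\ee^{int}=\mu_n\ee^{int}$ with $\mu_n=\mu_{-n}$. Training is linear, with $e_\tau=-\exp(-3h^{-2}\tau VK_0V^*)V\dot\gamma$. After rescaling $\tau$, the matrix \eqref{eq:sign} at $\nu=0$ becomes
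\begin{equation}\label{eq:G}
 G_N=\frac12\int_0^\infty\sum_{j=0}^{N-1}m_j(\tau)m_j(\tau)^\top\dd\tau,\qquad
 m_j(\tau)=\int_{I_j}\ee^{-\tau VK_0V^*}V\dot\gamma .
\end{equation}
We also set
\[
 \kappa=\frac1{2\pi}\E\Bigl(\int\sigma'(X^0_t)\dd t\Bigr)^2>0 .
\]

\subsection{Main theorem}
Four lemmas prepare the theorem; they are proved in Appendix~\ref{app:lemmas}. Let $\cA_\delta$ be the space of real $2\pi$-periodic functions with a bounded holomorphic extension to $|\operatorname{Im}t|<\delta$, with the supremum norm on that strip. The first lemma shows that zero loss is attainable.

\begin{lemma}[exact representation]\label{lem:ext}
For each $\delta>0$ there is a bounded linear map $\cE_\delta$ from $\cA_\delta$ to the square-integrable functions of $\xi$ such that
\[
 \E\bigl[(\cE_\delta\phi)\,\sigma(a\cdot y+c\cdot\chi(t)+b)\bigr]=\phi(t)\qquad(|y|\le1,\ t\in\R).
\]
In particular $T_\nu\cE_\delta\phi=\phi$ whenever $\nu\max|\gamma|\le1$.
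\end{lemma}

Assumption~\ref{asm} is in force for the rest of the section. Let $w^\circ$ be the least-norm element of $\cZ_0$.

\begin{lemma}[the limit problem]\label{lem:limit}
We have $\mu_0\ge\mu_1\ge\dots>0$. The function $w^\circ$ does not depend on $a$, and it is orthogonal to all functions invariant under rotations of $c$. There are $z_\nu\in\cZ_\nu$ with $z_\nu\to w^\circ$ as $\nu\to0$.
\end{lemma}

With $r_\nu=a\int\sigma'(X_t)\dd t\in\cW$, the Jacobian integrated along the data is
\begin{equation}\label{eq:rep}
 \int D_xg_w(\gamma(t),t)\dd t=\nu\,\E[w\,r_\nu^\top].
\end{equation}
The next lemma isolates the part of \eqref{eq:rep} that the interpolation condition fixes. It relies on the translation invariance provided by the periodic encoding.

\begin{lemma}[interpolation only rotates]\label{lem:corr}
For small $\nu\ge0$ there are $q_\nu\in\cW$ with $r_\nu-\nu q_\nu\in\ker T_\nu$ and $q_\nu\to q_0$, such that $\Omega:=\E[w^\circ q_0^\top]$ is skew-symmetric.
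\end{lemma}

\begin{lemma}[observability]\label{lem:obs}
For every $N\ge1$, the matrix $G_N$ is positive definite.
\end{lemma}

\begin{theorem}[trajectory training selects a contraction]\label{thm:main}
Let Assumption~\ref{asm} hold and fix $N\ge1$. For all small $\nu>0$, the flow \eqref{eq:flow} converges to some $w_\infty$ such that $\gamma$ solves $\dot x=g_{w_\infty}(x,t)$. Let $S$ be the time-$2\pi$ map of this equation.
\begin{enumerate}
\item[(i)] There is a skew-symmetric matrix $\Omega_N$ such that, uniformly for $x$ in bounded sets,
\begin{equation}\label{eq:main}
 DS(x)=I+\nu^2(\Omega_N-\kappa G_N)+o(\nu^2)\qquad(\nu\to0).
\end{equation}
\item[(ii)] For every closed ball $\cB$ centered at $p$ there is $\nu_0>0$ such that, for $0<\nu\le\nu_0$,
\[
 \sup_{x\in\cB}\norm{DS(x)}\le q:=1-\tfrac12\kappa\lambda_{\min}(G_N)\,\nu^2<1 .
\]
In particular $M=DS(p)$ has $\rho(M)<1$, and every solution that starts in $\cB$ at time $0$ approaches $\gamma(t)$ exponentially fast.
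\item[(iii)] For the velocity-matching model $w^\dagger$, the expansion is $DS(x)=I+\nu^2\Omega+o(\nu^2)$.
\end{enumerate}
\end{theorem}

The hyperplane condition is exactly what positivity requires, since $G_Ny=0$ whenever $y\cdot\gamma$ is constant.

\begin{corollary}[finite networks, infinite horizon]\label{cor:finite}
Fix $\cB$ and $\nu$ as in Theorem~\ref{thm:main}(ii), and let $q<q'<1$. There is $C$ such that for every $\varepsilon>0$ and every sufficiently large $\tau$ the following holds, with probability tending to one as $P\to\infty$. The time-$2\pi$ map of $f_{\Theta(\tau)}$ is a $q'$-contraction of $\cB$ into itself, and the flow $\Phi$ of $f_{\Theta(\tau)}$ satisfies
\[
 |\Phi(t;x_0)-\gamma(t)|\le\varepsilon+C\,(q')^{\lfloor t/2\pi\rfloor}|x_0-p|
 \qquad(t\ge0,\ x_0\in\cB).
\]
\end{corollary}

The theorem and the corollary are proved in Appendix~\ref{app:main}.

\begin{remark}[what the contraction means]
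The ball $\cB$ may contain the whole cycle. All initial phases are then drawn to one solution, so the loss of phase described in \cite[\S4.4]{LM} is produced by training alone. The theorem also applies to repelling and saddle cycles, which are learned as attractors. A stable monodromy measured on such a model is therefore no evidence that the target is stable.
\end{remark}

\section{Short windows}\label{sec:short}

We now fix arbitrary $\nu,\beta\ge0$ and let $N\to\infty$. If $\cZ\ne\emptyset$, Proposition~\ref{prop:conv} applies with $R=\norm{w^\dagger}$ for all large $N$.

\subsection{The implicit Floquet loss}
Up to sign, the residual of velocity matching is $u_\tau=\ee^{-\tau K}\dot\gamma$, and $\int_0^\infty\norm{u_\tau}^2\dd\tau=\frac12\norm{w^\dagger}^2$. Define
\[
 Q(t)=\int_0^\infty u_\tau(t)u_\tau(t)^\top\dd\tau\succeq0,\qquad
 \cF_Q(w)=\int Q(t):D_xg_w(\gamma(t),t)\dd t .
\]
The functional $\cF_Q$ is linear and bounded. With the identity as weight, Liouville's formula gives $\cF_I(w)=\log\det M$ on $\cZ$. This is the logarithm of the quantity penalized by the Floquet loss of \cite{LM}. Let $\Pi$ be the orthogonal projection onto $\ker T$.

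\begin{theorem}[first-order effect of unrolling]\label{thm:short}
If $\cZ\neq\emptyset$, then
\[
 w_\infty=w^\dagger-\frac{3h}8\,\Pi\nabla\cF_Q+o(h)\quad\text{in }\cW\qquad(N\to\infty).
\]
Under Assumption~\ref{asm}, the Gramians \eqref{eq:G} satisfy $G_N=\frac{3h}{16}\E[w^\circ(w^\circ)^\top]+o(h)$.
\end{theorem}

The proof is in Appendix~\ref{app:short}. The step lowers the expansion rate of the field, averaged over the directions in which the residual pointed during training.

\subsection{The Stuart--Landau cycle}
For a circle the least-norm fit is exactly neutral, so the correction of Theorem~\ref{thm:short} decides stability. Let $d=2$, $\gamma=r\chi$ with $r>0$, and $m=\nu^2r^2>0$. The constants
\[
 \kappa_*=\frac1{2\pi}\E\Bigl(\int\sigma'(X_t)\dd t\Bigr)^2,\qquad
 \mu_*=\frac1{2\pi}\E\Bigl|\int\sigma(X_t)\chi(t)\dd t\Bigr|^2
\]
are positive and depend only on $m+\beta^2$.

\begin{theorem}[stability at every amplitude]\label{thm:circle}
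For the circle, $\cZ\ne\emptyset$, and the monodromy $M$ of $g_{w_\infty}$ along $\gamma$ satisfies
\begin{equation}\label{eq:circle}
 \log\det M=-\frac{3\pi}8\,\frac{m\beta^2}{m+\beta^2}\,\frac{\kappa_*}{\mu_*}\,h+o(h)\qquad(N\to\infty).
\end{equation}
If $\beta>0$, then $\rho(M)=\sqrt{\det M}<1$ for all large $N$, whereas both multipliers of the velocity-matching model have modulus one. If $\beta=0$, the model is autonomous and its transverse multiplier is $1+o(h)$.
\end{theorem}

The proof is in Appendix~\ref{app:circle}. For $\beta>0$ and large $N$, the proof of Corollary~\ref{cor:finite} applies unchanged on a small ball of a norm in which $\norm M<1$.

\section{Conclusions and perspectives}\label{sec:concl}

\subsection{Conclusions}
The zeros of the trajectory loss are indifferent to stability, but its gradient flow is not. In the two regimes treated here, the flow adds a dissipative correction to the least-norm fit, and we have computed that correction to leading order.

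The results are asymptotic. The contraction is of order $\nu^2$ or $h$, and the thresholds on $\nu$, $N$, $\tau$ and $P$ are not explicit. The zero initial output layer is used throughout, and the raw linear time bias is not covered. The experiments of \cite{LM} use Adam at width $64$ and show strong contraction. Our theorems give a mechanism for its sign, but they do not predict the measured values.

\subsection{Perspectives}
\begin{problem}[one window, large weights]
For $N=1$ and arbitrary $\nu$, can the flow \eqref{eq:flow} converge to a field for which $\gamma$ is unstable?
\end{problem}

\begin{problem}[persistent residuals]
The integral \eqref{eq:sign} is finite because the residual decays. Noise in the labels keeps it from decaying. Does noisy training drive $\rho(M)$ to zero?
\end{problem}

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:wide}}\label{app:wide}
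Write the $l$-th component of $f_\Theta$ as $P^{-1}\sum_i\omega_{il}\,\sigma(\theta_{il}\cdot(x,\chi,1))$. Initially $\omega_{il}=0$ and $\theta_{il}=(\nu a_{il},\beta c_{il},b_{il})$, where the $\xi_{il}=(a_{il},c_{il},b_{il})$ are independent copies of $\xi$. Let $x$ and $\lambda$ be the trajectory and the adjoint state of the network, defined as in \eqref{eq:grad}, and put $y=(x,\chi,1)$. Training reads
\[
 \partial_\tau\omega_{il}=-\int\lambda_l\,\sigma(\theta_{il}\cdot y)\dd t,\qquad
 \partial_\tau\theta_{il}=-P^{-2}\omega_{il}\int\lambda_l\,\sigma'(\theta_{il}\cdot y)\,y\dd t .
\]

Fix a training horizon $\tau_1$. By \eqref{eq:grad}, $w_\tau(\xi)$ is continuous and bounded on $[0,\tau_1]\times\R^{d+3}$. Consider the comparison network with the initial hidden weights and with $\omega_{il}=w_{\tau,l}(\xi_{il})$. Let $\epsilon_P$ be its distance to $g_{w_\tau}$, in values and first $x$-derivatives, uniformly over $\tau\le\tau_1$, all $t$, and $x$ in a large fixed ball. The uniform law of large numbers gives $\epsilon_P\to0$ in probability. With probability tending to one, we also have $P^{-1}\sum_{i,l}|\xi_{il}|^2\le C$.

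Put $\Delta^2=P^{-1}\sum_{i,l}|\omega_{il}-w_{\tau,l}(\xi_{il})|^2$. Consider the maximal interval on which $\Delta\le1$ and each $\theta_{il}$ has moved by at most $1$. There $f_\Theta$ and $D_xf_\Theta$ are bounded, by Cauchy--Schwarz. Hence $x$, $\lambda$ and each $\omega_{il}$ are bounded, and $\theta_{il}$ moves by $O(P^{-2})$.

On the ball, $f_\Theta$ is therefore within $C(\Delta+\epsilon_P+P^{-2})$ of $g_{w_\tau}$, together with its Jacobian. By Gr\"onwall's inequality in $t$ and the bound on $D_x^2g_{w_\tau}$, the same holds for the trajectories and the adjoint states. Subtracting the equations for $\omega_{il}$ and $w_{\tau,l}(\xi_{il})$ gives
\[
 \Delta(\tau)\le C\int_0^\tau\bigl(\Delta(s)+\epsilon_P+P^{-2}\bigr)\dd s .
\]
Thus $\Delta\le C(\epsilon_P+P^{-2})$, the maximal interval is $[0,\tau_1]$ with probability tending to one, and the claim follows. \qed

\subsection{Proofs of Proposition~\ref{prop:conv} and Lemma~\ref{lem:drift}}\label{app:conv}

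\begin{proof}[Proof of Proposition~\ref{prop:conv}]
We verify the tangential cone condition and then follow \cite{HNS,Tau}.

Let $\norm w,\norm z\le2R$, and put $y=x_w-x_z$. On each window,
\[
 \dot y=A_wy+g_{w-z}(x_w,t)+\varrho,\qquad \varrho=g_z(x_w,t)-g_z(x_z,t)-A_wy .
\]
By \eqref{eq:bounds}, $|\varrho|\le4\nu R|y|$ and $\norm{V_w}\le h\ee^{2\nu hR}$. Since $0.4\,\ee^{0.2}<\frac12$,
\begin{equation}\label{eq:cone}
 \norm{x_w-x_z-x_w'[w-z]}\le\tfrac12\norm{x_w-x_z},
\end{equation}
and this remains true on a slightly larger ball.

Take $z\in\cZ$, so that $x_z=\gamma$. While $w_\tau$ is in the larger ball, \eqref{eq:cone} gives
\begin{equation}\label{eq:mono}
 \tfrac12\partial_\tau\norm{w_\tau-z}^2=-\frac3{h^2}\langle e_\tau,x'_{w_\tau}[w_\tau-z]\rangle\le-\cL_N(w_\tau).
\end{equation}
Choosing $\norm z\le R$ shows that $\norm{w_\tau}\le2R$ for all $\tau$, and that $\int_0^\infty\cL_N(w_\tau)\dd\tau\le R^2/2$.

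Let $\tau\le s\le\tau'$. Since the loss decreases, \eqref{eq:cone} yields
\[
 \norm{x'_{w_s}[w_{\tau'}-z]}\le\tfrac32\bigl(\norm{e_s}+\norm{e_s-e_{\tau'}}\bigr)\le\tfrac92\norm{e_s}.
\]
Integrating in $s$ gives $|\langle w_\tau-w_{\tau'},w_{\tau'}-z\rangle|\le9\int_\tau^\infty\cL_N(w_s)\dd s$. Therefore
\[
 \norm{w_\tau-w_{\tau'}}^2\le\norm{w_\tau-z}^2-\norm{w_{\tau'}-z}^2+18\int_\tau^\infty\cL_N(w_s)\dd s .
\]
The right side tends to zero as $\tau\to\infty$, because $\norm{w_\tau-z}$ is monotone. So $w_\tau$ converges, and its limit has zero loss. Integrating \eqref{eq:mono} gives \eqref{eq:fejer}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Since $\norm V\le h$, the integrand of \eqref{eq:D}, including its prefactor, has $L^1$ norm at most $2h\cL_N(w_\tau)$. The tail bound follows from \eqref{eq:fejer}. Identity \eqref{eq:sign} follows from \eqref{eq:V}.

By \eqref{eq:grad} and $w_0=0$,
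\[
 \langle w_\infty,v\rangle=-\int_0^\infty\!\!\int\lambda_{w_\tau}\cdot g_v(\gamma+e_\tau,t)\dd t\dd\tau .
\]
The field $g_v$ vanishes along $\gamma$, so $g_v(\gamma+e_\tau,t)=D_xg_v(\gamma,t)e_\tau+O(\nu^2\norm v|e_\tau|^2)$. We have $|e_\tau|\le3Rh$, because $|\dot\gamma|\le R$, and $\norm{\lambda_{w_\tau}}\norm{e_\tau}\le Ch\cL_N(w_\tau)$. The quadratic remainder therefore contributes $O(\nu^2h^2R\norm v\cL_N(w_\tau))$ at time $\tau$. Next, $V_w-V=VA_wV_w$ has norm $O(\nu Rh^2)$, so replacing $V_w$ by $V$ in $\lambda_w$ costs the same amount. Integration in $\tau$ gives \eqref{eq:drift}.
\end{proof}

\subsection{Supporting lemmas for small state weights}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:ext}]
We need a representation whose coefficients decay faster than a Gaussian. We build it in one variable and then superpose directions.

Write $F(u)=\int\hat F(\eta)\ee^{iu\cdot\eta}\dd\eta$ and $[F]_s=\int|\hat F(\eta)|\exp(s|\eta|^{4/5})\dd\eta$. These norms are submultiplicative, since $|\eta|^{4/5}$ is subadditive. We use two standard facts \cite{Rod}. Cutoff functions of Gevrey order $6/5$ exist. A compactly supported function of that order satisfies $|\hat F(\eta)|\le C\exp(-c|\eta|^{5/6})$, with constants controlled by its support and its Gevrey bounds.

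\emph{Step 1: one variable.} We construct $\omega$, linear in $F$, such that
\begin{equation}\label{eq:oned}
 F(u)=\int_1^\infty\!\!\int_{-3}^3\omega(\alpha,v)\,\sigma(\alpha(u-v))\dd v\dd\alpha\quad(|u|\le2),
 \qquad|\omega(\alpha,v)|\le C\ee^{-\alpha^3/5}[F]_2 .
\end{equation}
Let $\ell_\alpha(u)=\frac\alpha2\sigma'(\alpha u)$. Convolution with $\ell_\alpha$ has Fourier multiplier $1/U(\pi\eta/2\alpha)$, where $U(y)=\sinh y/y$. Put $U_k(y)=\sum_{0\le l<k^3}y^{2l}/(2l+1)!$. Then $0\le1-U_k/U\le1$ on $\R$. For $|y|\le k^3/4$,
\[
 1-U_k(y)/U(y)\le\sum_{l\ge k^3}(\ee y/2l)^{2l}\le\ee^{-k^3}.
\]
Fix a Gevrey cutoff $\zeta$, equal to $1$ on $[-2,2]$ and supported in $[-3,3]$, and a large integer $k_0$. Set $F_{k_0}=\zeta F$, and $\omega=0$ for $\alpha<k_0$. For $k\ge k_0$ and $\alpha\in[k,k+1)$ define
\[
 H_\alpha=U_k\Bigl(\frac{\pi}{2i\alpha}\frac{\mathrm d}{\mathrm du}\Bigr)F_k,\qquad
 \omega(\alpha,\cdot)=\tfrac12H_\alpha',\qquad
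 F_{k+1}=\zeta\int_k^{k+1}(F_k-\ell_\alpha*H_\alpha)\dd\alpha .
\]
The operator defining $H_\alpha$ is a real differential operator, so $H_\alpha$ is supported in $[-3,3]$. Integration by parts gives $\int\omega(\alpha,v)\sigma(\alpha(u-v))\dd v=(\ell_\alpha*H_\alpha)(u)$.

Let $s_k=1+k^{-1/10}$, so that $s_k-s_{k+1}\ge ck^{-11/10}$. Splitting the frequencies at $|\eta|=k^4/2\pi$ gives, for $k_0$ large,
\[
 [F_{k+1}]_{s_{k+1}}\le[\zeta]_2\bigl(\ee^{-k^3}+\ee^{-ck^{21/10}}\bigr)[F_k]_{s_k}\le\ee^{-k^2}[F_k]_{s_k}.
\]
Hence $[F_k]_1\le C\ee^{-k^3/4}[F]_2$. Telescoping on $[-2,2]$ proves the identity in \eqref{eq:oned}.

For $1\le j\le2k^3$ we have $|\eta|^j\exp(-|\eta|^{4/5})\le j^{5j/4}\le\ee^jj!\,(2k^3)^{j/4}$. Thus, again for $k_0$ large,
\[
 |\eta|\,U_k(\pi\eta/2\alpha)\exp(-|\eta|^{4/5})\le k\sum_{j\ge1}(Ck^{-1/4})^j\le k .
\]
So $|\omega(\alpha,\cdot)|\le k[F_k]_1$, which proves the bound in \eqref{eq:oned}.

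\emph{Step 2: superposition.} On $\R^d\times\R^2$, multiply $\phi(\arg z)$ by a Gevrey cutoff that equals $1$ on $\{(y,z):|y|\le1,|z|=1\}$ and vanishes near $z=0$. Call the product $\Psi$. Cauchy's estimates give $|\hat\Psi(\eta)|\le C\norm\phi_{\cA_\delta}\exp(-c|\eta|^{5/6})$. Fourier inversion in polar coordinates gives
\[
 \Psi(y,z)=\int_{\mathbb S^{d+1}}F_\theta(\theta\cdot(y,z))\dd\theta,\qquad
 \hat F_\theta(\eta)=\tfrac12|\eta|^{d+1}\hat\Psi(\eta\theta).
\]
Each $F_\theta$ is real, with $[F_\theta]_2\le C\norm\phi_{\cA_\delta}$.

Apply \eqref{eq:oned} to $F_\theta$ and change variables to $(a,c)=\alpha\theta$, $b=-\alpha v$. The Jacobian is $\alpha^{d+2}\ge1$, and $|\xi|^2\le10\alpha^2$ on the support. Define $\cE_\delta\phi$ as the resulting coefficient divided by the Gaussian density. It is bounded by $C\exp(5\alpha^2-\alpha^3/5)\norm\phi_{\cA_\delta}$, hence by a constant times $\norm\phi_{\cA_\delta}$.
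\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
The variables $X^0_t$ and $X^0_0$ have variance $2$ and correlation $\cos^2(t/2)$. Expanding $\sigma(\sqrt2\,\cdot)$ in Hermite polynomials gives $\E[\sigma(X_t^0)\sigma(X_0^0)]=\sum_j\alpha_j^2\cos^{2j}(t/2)$. Hence
\[
 \mu_n=2\pi\sum_j\alpha_j^2\,4^{-j}\binom{2j}{j+n},
\]
which is nonincreasing in $n\ge0$. By Lemma~\ref{lem:ext}, $T_0$ has dense range, so every $\mu_n$ is positive.

With $\gamma=\sum_n\hat\gamma_n\ee^{int}$, the least-norm solution is the orthogonal series
\begin{equation}\label{eq:wcirc}
 w^\circ=\sum_{n\ne0}\frac{in}{\mu_n}\,\hat\gamma_n\,T_0^*\ee^{int}.
\end{equation}
Let $\mathcal H_n$ be the space of complex square-integrable functions of the form $v(a,|c|,b)\ee^{in\arg c}$. These spaces form an orthogonal decomposition. The function $T_0^*\ee^{int}$ belongs to $\mathcal H_n$ and does not depend on $a$. This proves the two claims about $w^\circ$.

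For small $\delta$, the element $\cE_\delta\dot\gamma$ lies in $\cZ_\nu$ for all small $\nu\ge0$. It therefore suffices to prove that $\dist(v,\ker T_\nu)\to0$ for a dense set of scalar $v\in\ker T_0$. The operator $T_0$ maps $\mathcal H_n$ onto the span of $\ee^{int}$, so its kernel is the orthogonal sum of one closed hyperplane in each $\mathcal H_n$. A dense subspace meets a closed hyperplane in a dense subspace of it. Hence compactly supported functions are dense in $\ker T_0$.

For such a $v$, the functions $T_\nu v$ tend to $T_0v=0$ in $\cA_{\delta'}$ for some $\delta'>0$, because $\gamma$ is analytic and $\sigma$ is holomorphic in a strip. Then $v-\cE_{\delta'}T_\nu v$ lies in $\ker T_\nu$ and tends to $v$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:corr}]
Gaussian integration by parts in $a$ gives
\[
 T_\nu r_\nu=\nu\,T_\nu\Bigl(\int\gamma(t)\sigma''(X_t)\dd t\Bigr)+\nu\,\kappa_\nu\gamma,\qquad
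 \kappa_\nu(s)=\int\E[\sigma'(X_t)\sigma'(X_s)]\dd t .
\]
Note that $\kappa_0\equiv\kappa$. Choose $\delta$ such that the components of $\gamma$ and $\dot\gamma$ lie in $\cA_\delta$. We claim that $\kappa_\nu\to\kappa$ in $\cA_\delta$.

The Fourier transform of $\sigma'$ is integrable, and
\[
 \kappa_\nu(s)=\int_{-\pi}^\pi\int_{\R^2}\widehat{\sigma'}(\eta_1)\widehat{\sigma'}(\eta_2)
 \exp\Bigl(-\frac H2-\frac{\nu^2}2\sum_{l=1}^d\bigl(\eta_1\gamma_l(s+\theta)+\eta_2\gamma_l(s)\bigr)^2\Bigr)\dd\eta\dd\theta,
\]
where $H=|\eta_1\ee^{i\theta}+\eta_2|^2+(\eta_1+\eta_2)^2$. Since $|\eta_1||\ee^{i\theta}-1|\le2\sqrt H$, every complex $s$ in the strip satisfies
\[
 |\eta_1\gamma(s+\theta)+\eta_2\gamma(s)|\le C\bigl(|\eta_1\theta|+|\eta_1+\eta_2|\bigr)\le C'\sqrt H .
\]
For small $\nu$ the exponential thus differs from $\ee^{-H/2}$ by at most $C\nu^2H\ee^{-H/4}=O(\nu^2)$. This proves the claim.

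Set $q_\nu=\int\gamma(t)\sigma''(X_t)\dd t+\cE_\delta(\kappa_\nu\gamma)$. Then $r_\nu-\nu q_\nu\in\ker T_\nu$ and $q_\nu\to q_0$. The function $T_0q_0$ is $\kappa\gamma$ plus the convolution of $\gamma$ with the even function $\E[\sigma''(X_t^0)\sigma(X_0^0)]$. Its Fourier coefficients are therefore $\vartheta_n\hat\gamma_n$, with real $\vartheta_n=\vartheta_{-n}$. By \eqref{eq:wcirc},
\[
 \Omega=2\pi\sum_{n\neq0}\frac{in\,\vartheta_n}{\mu_n}\,\hat\gamma_n\hat\gamma_{-n}^\top .
\]
Transposing and replacing $n$ by $-n$ changes the sign.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:obs}]
The operator $L=VK_0V^*$ is compact, nonnegative and injective on $L^2(0,2\pi)$. Suppose that $y^\top G_Ny=0$ with $y\ne0$. The function $\phi_0=y\cdot V\dot\gamma$ is nonzero by Assumption~\ref{asm}, and $\int_{I_j}\ee^{-\tau L}\phi_0=0$ for all $\tau$ and $j$. By uniqueness for the Laplace transform, each spectral component of $\phi_0$ has zero mean on every window.

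Hence, for some eigenvalue $\Lambda>0$, the eigenfunctions with zero window means form a nonzero finite-dimensional space. Translation by $h$ on the circle commutes with $L$ and preserves this space. So the space contains a complex $\phi\ne0$ with $\phi(t+h)=\ee^{ilh}\phi(t)$ for an integer $l$.

Put $\psi=V\phi$. It is continuous on the circle and vanishes at the nodes, and $\psi'=\phi$. By \eqref{eq:V}, $V^*\phi=-\psi$, so $\Lambda\phi=-VK_0\psi$. Thus $\phi$ is piecewise $C^1$ with $\phi(0+)=0$. In the sense of distributions on the circle,
\[
 \Lambda\psi''+K_0\psi=-\Lambda\,\phi(0-)\sum_{j=0}^{N-1}\ee^{iljh}\delta_{jh}.
\]
We have $\hat\psi_n=0$ unless $n\equiv l\pmod N$, and for those $n$,
\[
 (\mu_n-\Lambda n^2)\hat\psi_n=-\Lambda\,\phi(0-)/h .
\]
If $\phi(0-)\ne0$, normalize it to $1$. All $\hat\psi_n$ are then real, so $\psi(-t)=\overline{\psi(t)}$. This gives $\phi(0-)=-\overline{\phi(0+)}=0$, a contradiction.

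So $\phi(0-)=0$, and $\hat\psi_n\neq0$ requires $\mu_n=\Lambda n^2$. By Lemma~\ref{lem:limit}, $\mu_0>0$ and $\mu_n/n^2$ is strictly decreasing for $n\ge1$. Thus $\psi$ is a combination of $\cos nt$ and $\sin nt$ for a single $n\ge1$. Since $\psi(0)=\psi'(0)=0$, it vanishes, which contradicts $\phi\ne0$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:finite}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:ext}, Proposition~\ref{prop:conv} applies for all small $\nu\ge0$ with the fixed constant $R=\norm{\cE_\delta\dot\gamma}$. Write $w_\tau^\nu$ for the training flow.

\emph{Step 1: exchanging the limits in $\nu$ and $\tau$.} By \eqref{eq:bounds} and \eqref{eq:grad}, the gradients at $\nu$ and at $0$ differ by $O(\nu)$ on bounded sets. So $w^\nu_\tau\to w^0_\tau$ uniformly on bounded intervals of $\tau$, and the residuals converge as well. The flow $w_\tau^0$ stays orthogonal to $\ker T_0$, so its limit is $w^\circ$. With $z_\nu$ from Lemma~\ref{lem:limit},
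\[
 \lim_{\tau_0\to\infty}\lim_{\nu\to0}\norm{w^\nu_{\tau_0}-z_\nu}=0 .
\]
Estimate \eqref{eq:fejer} and the tail bound of Lemma~\ref{lem:drift} now give
\begin{equation}\label{eq:limits}
 w^\nu_\infty\to w^\circ\ \text{ in }\cW,\qquad \cD_\nu\to\cD_0\ \text{ in }L^1 .
\end{equation}

\emph{Step 2: the integrated Jacobian.} Let $v_\nu=r_\nu-\nu q_\nu\in\ker T_\nu$. Since $v_\nu\to r_0$ and $a$ is independent of $X^0$, we have, uniformly in $t$,
\[
 D_xg_{v_\nu}(\gamma(t),t)=\nu\,\E[v_\nu a^\top\sigma'(X_t)]=\nu\bigl(\kappa I+o(1)\bigr).
\]
Apply \eqref{eq:drift} to $v=Bv_\nu$, for an arbitrary constant matrix $B$. With \eqref{eq:limits}, this gives $\E[w^\nu_\infty v_\nu^\top]=-\nu\kappa\int\cD_0\dd t+o(\nu)$. By \eqref{eq:rep} and Lemma~\ref{lem:corr},
\begin{equation}\label{eq:intJ}
 \int D_xg_{w^\nu_\infty}(\gamma(t),t)\dd t=\nu^2\Bigl(\Omega-\kappa\int\cD_0\dd t\Bigr)+o(\nu^2).
\end{equation}
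By \eqref{eq:sign} and \eqref{eq:G}, the matrix in parentheses has symmetric part $-\kappa G_N$. Call its skew-symmetric part $\Omega_N$.

\emph{Step 3: the time-$2\pi$ map.} For $x$ in a bounded set, \eqref{eq:bounds} shows that the solution from $x$ equals $\gamma(t)+x-p+O(\nu)$ on $[0,2\pi]$. The Jacobian along it is
\[
 A(t)=\nu\,\E[w^\nu_\infty a^\top\sigma'(X_t)]
 +\nu^2\,\E\bigl[w^\nu_\infty a^\top\bigl(a\cdot(x-p)\bigr)\sigma''(X_t)\bigr]+O(\nu^3).
\]
The first expectation tends to zero uniformly in $t$, because $w^\circ$ does not depend on $a$. So $\sup_t\norm{A(t)}=o(\nu)$, and the variational equation gives $DS(x)=I+\int A\dd t+o(\nu^2)$.

The integral of the first term of $A$ is \eqref{eq:intJ}. The second expectation tends to $\E[w^\circ\sigma''(X_t^0)](x-p)^\top$. Its integral vanishes by Lemma~\ref{lem:limit}, since $\int\sigma''(X_t^0)\dd t$ is invariant under rotations of $c$. This proves (i).

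For a unit vector $y$, \eqref{eq:main} gives $|DS(x)y|^2=1-2\kappa\nu^2y^\top G_Ny+o(\nu^2)$. Lemma~\ref{lem:obs} and $S(p)=p$ then give (ii).

\emph{Step 4: velocity matching.} Let $w_\nu^\dagger$ be the least-norm element of $\cZ_\nu$. We have $\norm{w_\nu^\dagger}\le\norm{z_\nu}\to\norm{w^\circ}$. Every weak limit point lies in $\cZ_0$, because $T_\nu\to T_0$ in norm. Hence $w_\nu^\dagger\to w^\circ$ strongly. Also $\E[w_\nu^\dagger v_\nu^\top]=0$, since $w_\nu^\dagger\perp\ker T_\nu$. Steps 2 and 3 therefore apply with $\cD_0$ replaced by zero, which proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
By \eqref{eq:bounds}, $g_{w_\tau}\to g_{w_\infty}$ uniformly, together with its derivatives. Fix $\epsilon>0$, choose $\tau$ large, and apply Proposition~\ref{prop:wide}. Solutions and their variational equations depend continuously on the field and its Jacobian. So, with probability tending to one, the time-$2\pi$ map $S_\Theta$ of the network satisfies $\norm{DS_\Theta}\le q'$ on $\cB$, and
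\[
 |\Phi(t;x)-\gamma(t)|\le\epsilon+C|x-p|\qquad(0\le t\le2\pi,\ x\in\cB),
\]
with $C$ depending only on $g_{w_\infty}$.

In particular $|S_\Theta x-p|\le q'|x-p|+\epsilon$. For small $\epsilon$ the ball is therefore invariant, and $|S_\Theta^nx_0-p|\le(q')^n|x_0-p|+\epsilon/(1-q')$. By periodicity, the displayed bound applies on each later period with $x=S_\Theta^nx_0$. It remains to choose $\epsilon$ with $\epsilon\bigl(1+C/(1-q')\bigr)\le\varepsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:short}}\label{app:short}
Let $R=\norm{w^\dagger}$ and $\norm w\le2R$. By \eqref{eq:bounds}, the velocity residual $u=Tw-\dot\gamma$ is bounded and Lipschitz, uniformly in $w$. For $t=(j+\theta)h$ with $0\le\theta<1$,
\[
 e_w(t)=h\theta\,u(jh)+O(h^2),\qquad
 \frac3{h^2}(V^*e_w)(t)=\tfrac32(1-\theta^2)\,u(jh)+O(h).
\]
The second expansion also holds for $\lambda_w$. The relevant averages are
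\[
 \int_0^1\tfrac32(1-\theta^2)\dd\theta=1,\qquad\int_0^1\tfrac32\theta(1-\theta^2)\dd\theta=\tfrac38 .
\]

The first average and \eqref{eq:grad} give $\nabla\cL_N(w)=T^*u+O(h)$. On a bounded interval $[0,\tau_0]$, the flow $w_\tau$ is thus within $O(h)$ of $\bar w_\tau=(I-\ee^{-\tau T^*T})w^\dagger$, whose velocity residual is $-u_\tau$. The second average gives, for a Lipschitz matrix function $F$,
\[
 \frac1h\int F:\Bigl(\frac3{h^2}V^*e_\tau\Bigr)e_\tau^\top\dd t=\frac38\int F:u_\tau u_\tau^\top\dd t+O(h)\qquad(\tau\le\tau_0).
\]
By Lemma~\ref{lem:drift}, the times $\tau\ge\tau_0$ contribute at most $\norm{w_{\tau_0}-w^\dagger}^2$ to $h^{-1}\cD$ in $L^1$. They contribute at most $\frac12\norm{\bar w_{\tau_0}-w^\dagger}^2$ to $Q$. Letting $h\to0$ and then $\tau_0\to\infty$, we obtain
\begin{equation}\label{eq:DQ}
 \frac1h\int F:\cD\dd t\longrightarrow\frac38\int F:Q\dd t,
\end{equation}
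uniformly over $F$ with bounded supremum norm and Lipschitz constant.

By \eqref{eq:bounds}, this covers $F=D_xg_v(\gamma(\cdot),\cdot)$ for all $v$ in the unit ball of $\ker T$. Identity \eqref{eq:drift} then gives $\langle w_\infty-w^\dagger,v\rangle=-\frac{3h}8\cF_Q(v)+o(h)$, uniformly in such $v$. Since $w_\infty-w^\dagger\in\ker T$, the first claim follows.

For the second claim, take $\nu=0$ and constant $F$ in \eqref{eq:DQ}. By Parseval's identity and \eqref{eq:wcirc},
\[
 \int Q\dd t=\pi\sum_n\frac{n^2}{\mu_n}\hat\gamma_n\hat\gamma_{-n}^\top=\tfrac12\E[w^\circ(w^\circ)^\top].
\]
As $G_N=\Sym\int\cD_0\dd t$, this completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:circle}}\label{app:circle}
Let $J$ be the rotation by $\pi/2$, so that $\dot\chi=J\chi$. Put $s^2=m+\beta^2$ and $\zeta=\sqrt m\,a+\beta c$. Then $X_t=\zeta\cdot\chi(t)+b$, and
\begin{equation}\label{eq:split}
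 a=\frac{\sqrt m}{s^2}\,\zeta+a',
\end{equation}
where $a'$ is a centered Gaussian with covariance $(\beta^2/s^2)I$, independent of $(\zeta,b)$. Define
\[
 H=\int\sigma'(X_t)\dot\chi\dot\chi^\top\dd t,\qquad
 F(\varrho,b)=\int_0^{2\pi}\sigma'(\varrho\cos\theta+b)\sin^2\theta\dd\theta>0 .
\]
Inside expectations, $F$ is evaluated at $\varrho=|\zeta|$. Integration by parts gives $T^*\chi=H\zeta=F\zeta$. Hence $\mu_*=\frac1{2\pi}\E[F^2|\zeta|^2]>0$. Also $\E(\tr H)^2=2\pi\kappa_*$.

\emph{Step 1: the determinant.} The operator $K$ is a convolution with an even kernel, and $K\dot\chi=\mu_*\dot\chi$. So $\cZ\ne\emptyset$, and
\[
 w^\dagger=\frac r{\mu_*}FJ\zeta,\qquad Q=\frac{r^2}{2\mu_*}\dot\chi\dot\chi^\top,\qquad
 \nabla\cF_Q=\frac{\nu r^2}{2\mu_*}Ha,\qquad\nabla\cF_I=\nu(\tr H)\,a .
\]
The function $H\zeta=T^*\chi$ is orthogonal to $\ker T$, while $Ha'\in\ker T$ by independence. Thus $\Pi(Ha)=Ha'$. From \eqref{eq:split} and $J\zeta\cdot\zeta=0$ we get
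\[
 \cF_I(w^\dagger)=0,\qquad \cF_I(Ha')=\nu\,\frac{\beta^2}{s^2}\,\E(\tr H)^2 .
\]
Applying $\cF_I$ to the expansion of Theorem~\ref{thm:short} proves \eqref{eq:circle}. If $\beta=0$, the field is autonomous, so one multiplier is $1$ and the other is $\det M$. From now on let $\beta>0$.

\emph{Step 2: the least-norm orbit is elliptic.} By \eqref{eq:split}, and by the invariance of the law of $\zeta$ under rotations and reflections,
\[
 D_xg_{w^\dagger}(\gamma(t),t)=\frac m{s^2\mu_*}\,J\,\E[F\zeta\zeta^\top\sigma'(X_t)]
 =\frac m{s^2\mu_*}\,J\,\ee^{tJ}\diag(d_1,d_2)\,\ee^{-tJ}.
\]
Here $d_1=\E[F(\zeta\cdot\chi)^2\sigma'(X_t)]$ and $d_2=\E[F(\zeta\cdot\dot\chi)^2\sigma'(X_t)]$ do not depend on $t$. Since $\varrho F=\int_0^{2\pi}\sigma(\varrho\cos\theta+b)\cos\theta\dd\theta$, averaging over $t$ gives
\[
 d_2=\mu_*,\qquad
 d_1=\frac1{2\pi}\E\bigl[|\zeta|^2F\,\partial_\varrho(\varrho F)\bigr]=\mu_*+\frac1{2\pi}\E\bigl[|\zeta|^3F\,\partial_\varrho F\bigr].
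\]

We claim that $d_1\le\mu_*$. Call a nonnegative integrable function unimodal if it is even and nonincreasing on $[0,\infty)$. Such functions are mixtures of indicators of centered intervals, so convolution preserves the class. For $\varrho>0$, the function $F(\varrho,\cdot)$ is a multiple of the convolution of $\sigma'$ with a semicircle density, hence unimodal. So is its product with the Gaussian density, and therefore so is $\Psi(u)=\E_b[F(\varrho,b)\sigma'(u+b)]$. Thus $u\Psi'(u)\le0$, and
\[
 \E_b[F\,\partial_\varrho F]=\int_0^{2\pi}\Psi'(\varrho\cos\theta)\cos\theta\,\sin^2\theta\dd\theta\le0 .
\]
This proves the claim.

In the frame rotating with $\ee^{tJ}$, the variational equation of $g_{w^\dagger}$ has the constant matrix
\[
 B=-J\diag(p_1,p_2),\qquad p_i=1-\frac{m\,d_i}{s^2\mu_*}\ge\frac{\beta^2}{s^2}>0 .
\]
Its eigenvalues are $\pm i\sqrt{p_1p_2}\ne0$. The monodromy $\ee^{2\pi B}$ of the velocity-matching model therefore has both multipliers on the unit circle.

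\emph{Step 3: the trained multipliers have equal modulus.} Let $O=\ee^{hJ}$. The isometry $w\mapsto O^{-1}w(Oa,Oc,b)$ replaces $g_w(x,t)$ by $O^{-1}g_w(Ox,t+h)$. It permutes the windows, preserves $\cL_N$ and fixes $0$. Hence it fixes the whole training flow, and $w_\infty$ as well.

In the rotating frame, the variational equation of $g_{w_\infty}$ is therefore $h$-periodic. By Theorem~\ref{thm:short} and \eqref{eq:bounds}, its matrix is within a constant times $h$ of $B$. Thus $M=M_h^N$, where $(M_h-I)/h\to B$. For small $h$, the real matrix $M_h$ has two nonreal conjugate eigenvalues. The eigenvalues of $M$ then have equal modulus, so $\rho(M)=\sqrt{\det M}$. By \eqref{eq:circle}, this is less than one for large $N$. \qed

\end{document}
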